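# When to Communicate: Scheduling Local Updates Accelerates Gradient Tracking at the Silver Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of local updates per round, decentralized gradient tracking (DGT) needs at least of order $\delta/\mu$ communication rounds. Here $\delta$ is the second-order heterogeneity and $\mu$ is the strong convexity or Polyak–Łojasiewicz (PL) constant. We ask what is gained by varying the number of local updates and changing nothing else. For convex local losses, we construct a predetermined schedule under which DGT, with a constant step size and no momentum, converges in $\tilde{\mathcal O}\big((1+\delta/\mu)^{\vartheta}/(1-\rho)\big)$ rounds. The exponent is $\vartheta=\log_{1+\sqrt2}2\approx0.7864$, and $\rho$ measures the network connectivity. We prove that no predetermined schedule attains a smaller exponent on convex PL problems. Convexity of the local losses cannot be dropped: if only their average is strongly convex, every schedule needs $\Omega(\delta/\mu)$ rounds.

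## I. Introduction

Let $m$ agents on a fixed network solve
$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1}
$$
where only agent $i$ knows $f_i$. Wu, Li and Sun [1] analyzed *local DGT*, which takes $K+1$ corrected gradient steps between communications. For $L$-smooth, $\mu$-strongly convex $f$ they obtained the communication complexity
$$
\tilde{\mathcal O}\Big(\frac{L}{\mu(K+1)}+\frac{\delta+\mu}{\mu(1-\rho)}+\frac{\rho}{(1-\rho)^2}\cdot\frac{L+\delta}{\mu}\Big).\tag{2}
$$
This bound stops improving beyond a threshold $K^\star$. Even on a complete network it saturates at $\delta/\mu$, because longer rounds at the same step size overshoot.

The threshold concerns rounds of equal length. A round that is harmful when repeated might still be useful once in a while. This suggests two questions:

> *Can the same local updates converge with fewer communications, merely by placing the communications unevenly?*
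>
> *If so, how much can the best placement save?*

### A. Summary of contributions

We keep the updates of local DGT and a constant step size. Only the numbers of local steps vary, and they are fixed in advance.

- **Scheduling accelerates.** If the $f_i$ are convex and $f$ is PL, then $\tilde{\mathcal O}\big((1+\delta/\mu)^{\vartheta}/(1-\rho)\big)$ rounds suffice (Theorem 1). The constant $L$ enters only through logarithms.
- **The exponent is optimal.** On this class, for every $\alpha<\vartheta$, all schedules need $\Omega((\delta/\mu)^\alpha)$ rounds, even on a complete network (Theorem 2).
- **Both ingredients are needed.** With rounds of equal length, or with nonconvex $f_i$, the complexity is $\Omega((\delta/\mu)\log(1/\varepsilon))$ (Theorem 3).

### B. Related works

The similarity-based guarantees known to us for methods without momentum are at best linear in $\delta$. This covers local DGT [1], SCAFFOLD [2], SONATA [4] and its stabilized version [5]. Tovmasyan et al. [3] show that the linear dependence is tight for a SCAFFOLD variant with a fixed step size and a fixed number of local steps. Momentum gives $\tilde{\mathcal O}(\sqrt{\delta/\mu})$ [5], [6], matching the lower bound of [7]. Unequal rounds appear in ProxSkip [8], whose bound depends on $\sqrt{L/\mu}$, and in local SGD [9], where they balance communication against noise.

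The exponent $\vartheta$ comes from the silver step sizes of Altschuler and Parrilo [10] for centralized gradient descent (GD). We borrow the pattern "block, long step, block" from [10] and from the composition rules in [11], [12]. Those results use exact gradient steps. A round of local DGT is instead an average of $m$ different nonlinear trajectories. The main work is to keep the resulting errors from compounding through the recursion.

Lower bounds for GD schedules were developed in [13]–[16]. Our hard instance uses the checkpoints of Ma and Chen [13], the chain of components of Jung, Cho and Yun [14], and the bending of trajectories of Ye and Liu [15]. Their theorems do not apply directly, since an agent reacts to curvature during a round. We therefore give a full construction.

*Notations.* We write $\operatorname{avg}$ for $\frac1m\sum_i$, $\bar x=\operatorname{avg}x^i$, and $\|v^i\|_m=(\operatorname{avg}\|v^i\|^2)^{1/2}$. The set of minimizers of $f$ is $\mathcal X^\star$, and $v_+$ is the componentwise positive part. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

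## II. Preliminaries: DGT with scheduled local updates

Agent $i$ stores $(x^i,y^i)$, initially $(x_0,\nabla f_i(x_0))$. Local DGT consists of two operations. A *local step* is
$$
x^{i,+}=x^i-\eta y^i,\qquad y^{i,+}=y^i+\nabla f_i(x^{i,+})-\nabla f_i(x^i).
$$
An *exchange* is
$$
x^{i,+}=\sum_jw_{ij}x^j,\qquad y^{i,+}=\sum_jw_{ij}\big(y^j+\nabla f_j(x^{j,+})-\nabla f_j(x^j)\big).
$$
A *schedule* is a list of integers $n_1,\dots,n_R\ge0$. Round $r$ performs $n_r$ local steps and then one exchange. The choice $n_r\equiv K+1$ is exactly the algorithm of [1]. A round with $n_r=0$ is pure gossip and counts as a full round.

**Assumption 1.** $f$ is $L$-smooth and attains its minimum $f^\star$.

**Assumption 2.** $W=[w_{ij}]$ respects the graph, is doubly stochastic, and $\rho:=\|W-\frac1m\mathbf 1\mathbf 1^T\|_2<1$.

**Assumption 3.** Each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.

**Assumption 4.** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.

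**Assumption 5.** Each $f_i$ is convex.

Assumption 4 holds for $\mu$-strongly convex $f$. It implies $f(x)-f^\star\ge\frac\mu2\operatorname{dist}^2(x,\mathcal X^\star)$ [17].

## III. Main results

### A. An accelerated schedule

Set $\eta=1/(2(L+\delta))$ and fix a period of $N\ge1$ local steps. Let $M$ be the least positive integer with
$$
\omega:=(M+2)\rho^M\le10^{-7}N^{-3}.
$$
Thus $M=1$ if $\rho=0$, and $M=\mathcal O\big(\frac1{1-\rho}\log\frac{2N}{1-\rho}\big)$ in general.

A *phase of length $T$* is $T$ local steps followed by $M$ exchanges. The *ramp* with $n$ steps is the following sequence of phases: when $t<n$ steps have been taken, the next length is $\min\{t+1,\lceil(n-t)/2\rceil\}$.

Let $J\ge0$ be the least integer with $\eta\delta N\le(1+\sqrt2)^J$, and put $d_j=10^{-3}\cdot0.999^{(J-j)_+}$. Define the block $\mathcal B(n,j,D)$, with $n$ steps, depth $j$ and tolerance $D$, by the first rule that applies.

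1. If $n\le500$, use $n$ phases of length one.
2. If $\eta\delta n\le D/50$, use the ramp with $n$ steps.
3. Otherwise let $s=\big\lceil n/\big(2+(\sqrt2-1)(1-2d_j)\big)\big\rceil$ and use, in order,
$$
\mathcal B\big(s,j+1,\min\{1.8D,d_{j+1}\}\big),\quad\text{one phase of length }n-2s,\quad\mathcal B(s,j+1,0.68D).
$$

The schedule starts with $M$ exchanges and then repeats the period $\mathcal B(N,0,d_0)$. Let
$$
P_0=\operatorname{dist}^2(x_0,\mathcal X^\star)+\eta^2\|\nabla f_i(x_0)-\nabla f(x_0)\|_m^2 .
$$

**Theorem 1 (Acceleration).** *Under Assumptions 1–5, let $N\le1/(\eta\mu)$. One period has*
$$
\mathcal O\Big(M(1+\eta\delta N)^\vartheta\log\big(2+\min\{N,1/(\eta\delta)\}\big)\Big)\tag{3}
$$
*rounds, and after $t$ periods*
$$
\operatorname{dist}^2(\bar x,\mathcal X^\star)+\|x^i-\bar x\|_m^2\le(1+\eta\mu N)^{-t}P_0 .
$$
*For $N=\lfloor1/(\eta\mu)\rfloor$, an error $\varepsilon\le P_0/2$ is therefore reached in*
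$$
R=\mathcal O\Big(M\Big(1+\frac\delta\mu\Big)^{\vartheta}\log\Big(2+\frac L{\delta+\mu}\Big)\log\frac{P_0}\varepsilon\Big)
$$
*rounds and $\mathcal O\big(\frac{L+\delta}\mu\log\frac{P_0}\varepsilon\big)$ local steps.*

**Communication-computation tradeoff.** No round is longer than $N$. For $\delta\le L$, the complexity is $\tilde{\mathcal O}\big(\frac{L}{\mu N(1-\rho)}(1+\delta N/L)^\vartheta\big)$. Past $N=L/\delta$ it keeps decreasing, like $N^{\vartheta-1}$. The total number of local steps stays of the same order as for GD.

**Influence of network connectivity.** The network costs the factor $M$, paid in pure gossip rounds as in [4], [5]. For $\rho=0$, every round after the initial exchange contains a local step.

**Comparison to existing works.** The bound $\tilde{\mathcal O}\big(\frac{\delta}{\mu(1-\rho)}\big)$ of the momentum-free methods in [4], [5] improves by a power of $\delta/\mu$, and no proximal subproblem is solved. Theorem 1 also covers over-parameterized least squares. From $x_0=0$ the iterates stay in the row space of the data and converge to the minimum norm solution. For that problem, [1] obtains the dependence $\delta/\mu$ with tracking and $(\delta/\mu)^2$ without it.

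### B. Limits of scheduling

**Theorem 2 (The exponent is optimal).** *For every $\alpha<\vartheta$ there are $m$ and $c_\alpha>0$ with the following property. Let $\rho=0$, $\mu\le\delta\le L$ and $\eta\le1/\delta$. For every schedule with $1\le R\le c_\alpha(\delta/\mu)^\alpha$, there is an instance satisfying Assumptions 1–5 whose final iterate obeys*
$$
\operatorname{dist}(\bar x,\mathcal X^\star)\ge\tfrac18\operatorname{dist}(x_0,\mathcal X^\star)>0 .
$$

**Theorem 3 (No acceleration otherwise).** *Let $\rho=0$, $m=2$, $4\mu\le\delta\le L$, $\eta\le1/(2\delta)$ and $\varepsilon\in(0,1)$. Suppose that a schedule reduces the squared error by the factor $\varepsilon$ on all scalar quadratic instances that satisfy Assumptions 1–3 with $\mu$-strongly convex $f$. Then*
$$
R\ge\frac{\delta}{80\mu}\log\frac1\varepsilon .
$$
*For a constant schedule, this holds even if the reduction is required only for convex $f_i$.*

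On a complete network, the best exponent of $\delta/\mu$ is thus $1$ for equal rounds, $\vartheta$ for scheduled rounds, and $1/2$ with momentum. Without Assumption 5, the term $\delta/\mu$ in (2) is optimal over all schedules.

*Remark 1.* The constants in Theorem 1 are large and have not been optimized. The instance of Theorem 2 is convex and PL. We do not prove that lower bound for the strongly convex subclass, or for adaptive or random schedules.

## IV. Proof of the theorems

The lemmas of this section are proved in the Appendix.

### A. Proof of Theorem 1

We first show that a phase of any length obeys the same inequality as one long gradient step (Lemma 3). A short block obeys the gradient flow inequality up to a tolerance (Lemma 4). Lemma 5 joins these two kinds of pieces. Finally we count the rounds.

In this subsection we replace $f_i,y^i$ by $\eta f_i,\eta y^i$, and write $\delta,\mu$ for $\eta\delta,\eta\mu$. The step size is then $1$, each $f_i$ is $\frac12$-smooth, and $\delta\le\frac12$. Put
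$$
\xi=10^{-5}/N,\qquad\Lambda=2\cdot10^6N^5,\qquad\text{so that }\Lambda\omega^2\le\xi/8 .
$$
To $(x^i,y^i)_{i\le m}$ associate
$$
g_i(z)=f_i(z)+\langle y^i-\nabla f_i(x^i),z\rangle,\qquad
\sigma=\|x^i-\bar x\|_m+\|\nabla g_i(\bar x)-\nabla f(\bar x)\|_m .
$$
Local steps perform GD on $g_i$ and leave $g_i$ unchanged. The identity $\operatorname{avg}g_i=f$ holds initially and is preserved by both operations. A *state* is any $(x^i,y^i)_{i\le m}$ satisfying it. Primes refer to the state at the end of a phase or block.

**Lemma 1.** *Let $g$ be convex and $\frac12$-smooth, $z_{k+1}=z_k-\nabla g(z_k)$ and $\gamma_k=\|\nabla g(z_k)\|$. The step map is nonexpansive, $\gamma_k$ is nonincreasing, and $g(z_k)-g(z_{k+1})\le\gamma_k^2$. For all $u$ and $T\ge1$,*
$$
\|z_{k+1}-u\|^2\le\|z_k-u\|^2-2(g(z_k)-g(u))+\gamma_k^2,\tag{4}
$$
$$
2(k+1)\big(g(z_k)-g(z_{k+1})\big)-\gamma_k^2\ge(2k+1)\max\{\gamma_{k+1}^2,\gamma_k^2/2\},\tag{5}
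$$
$$
\gamma_T\le\|\nabla g(u)\|+\|z_0-u\|/T.\tag{6}
$$
*Inequality (5) remains true with any nonnegative integer in place of $k$ in its coefficients.*

**Lemma 2.** *Every state satisfies*
$$
|\operatorname{avg}g_i(x^i)-f(\bar x)|\le\sigma^2,\qquad\|\nabla g_i(x^i)\|_m\le\|\nabla f(\bar x)\|+\sigma.\tag{7}
$$
*Consider a phase with local iterates $z_0^i,\dots,z_T^i$. Let $\ell=\sum_{k<T}\|\nabla g_i(z_k^i)\|_m$, and let $\delta_T=\delta$ if $T\ge2$ and $\delta_1=0$. Then*
$$
\sigma'\le\omega(\sigma+\ell),\qquad\|\nabla g_i(\bar x')-\nabla f(\bar x')\|_m\le\sigma+\delta\ell.\tag{8}
$$
*If $T\ge1$, then also*
$$
\|z_T^i-\bar x'\|_m\le T(\delta_T\ell+2\sigma),\qquad f(\bar x')-\operatorname{avg}g_i(z_T^i)\le(\sigma+\delta\ell)\|z_T^i-\bar x'\|_m.\tag{9}
$$

**Lemma 3.** *A phase of length $1\le T\le N$ satisfies, for all $u$,*
$$
\|\bar x'-u\|^2+2T(f(\bar x)-f(u))+\Lambda\sigma'^2\le\|\bar x-u\|^2+(1+\xi)T^2\|\nabla f(\bar x)\|^2+\Lambda\sigma^2 .
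$$

There is no restriction on $\delta T$ here. The agents may drift far apart, but their convex losses $g_i$ still average to $f$.

**Definition 1.** A sequence of phases with $n$ steps in total is *$D$-accurate* if, for every initial state and every $u$,
$$
\|\bar x'-u\|^2+2n(f(\bar x')-f(u))+(1-D)n^2\|\nabla f(\bar x')\|^2+7\Lambda\sigma'^2\le\|\bar x-u\|^2+\Lambda\sigma^2.\tag{10}
$$

**Lemma 4.** *Let $n\le N$ and $100\xi\le D\le1$. A sequence of $n$ phases of length one is $D$-accurate. The ramp with $n$ steps has $\mathcal O(\log(2+n))$ phases, and is $D$-accurate if $\delta n\le D/50$.*

**Lemma 5.** *Take a $D_1$-accurate block with $s$ steps, then a phase of length $\tau s\le N$, then a $D_2$-accurate block with $s$ steps, where $D_1,D_2\in[0,1]$. If*
$$
0.4\le\tau\le(\sqrt2-1)(1-D_1-\xi),
$$
*the whole sequence is $\big(D_2+(D_1+\xi)/5.76\big)$-accurate.*

With equal tolerances, this bound would grow geometrically with the depth. The schedule avoids this by using the smaller weight on $D_1$: it relaxes the first block and tightens the second.

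**Accuracy of the period.** All blocks at depth $j$ have the same number of steps $N_j$, and their tolerances lie in $[0.68^jd_0,d_j]$. Rule 3 is used only for $n>500$, where $s\le n/2.4133+1\le n/2.4$. Hence $2.4^j\le N$, which gives $0.68^j\ge N^{-1/2}$. Also $2^J\le N$, so $0.999^J\ge N^{-1/2}$. Every tolerance is therefore at least $10^{-3}/N=100\xi$.

In rule 3 we have $0.4\le\tau\le(\sqrt2-1)(1-2d_j)$ and $D_1+\xi\le2d_j$, so Lemma 5 applies. Since $0.68+1.81/5.76<1$, induction from Lemma 4 shows that every block is accurate at its own tolerance.

Apply (10) to a period, with $u$ the projection of $\bar x$ on $\mathcal X^\star$. This gives
$$
(1+\mu N)\big(\operatorname{dist}^2(\bar x',\mathcal X^\star)+\Lambda\sigma'^2\big)\le\operatorname{dist}^2(\bar x,\mathcal X^\star)+\Lambda\sigma^2 .
$$
After the initial exchanges the right side is at most $P_0$, by (8) with $T=0$. The convergence estimate follows.

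**Number of rounds.** We have $N_{j+1}\le(1+d_j)N_j/(1+\sqrt2)+1$ and $\sum_{j<J}d_j\le1$. If depth $J$ is reached, then $N_J\le eN(1+\sqrt2)^{-J}+2$. Consequently $\delta N_j\le4\cdot2.4^{J-j}$ for $j\ge J$.

Let $Z_j$ be the sum of $(d_j/D)^{0.8}$ over the blocks at depth $j$. Since
$$
0.999^{-0.8}\big(0.68^{-0.8}+1.8^{-0.8}\big)<1.99,
$$
we get $Z_{j+1}\le1.99Z_j+2^j$. The last term accounts for tolerances capped at $d_{j+1}$. As $Z_0=1$, it follows that $Z_j\le100\cdot2^j$.

A block at depth $j\ge J$ is split only if $D<50\delta N_j\le200\cdot2.4^{J-j}$. Because $2.4^{0.8}>2.01$, such a block contributes $\Omega(2.01^{j-J})$ to $Z_j$. So only $\mathcal O(2^j\,2.01^{J-j})$ blocks are split at that depth.

Summing over all depths gives $\mathcal O(2^J)=\mathcal O((1+\delta N)^\vartheta)$ blocks. Each ramp has at most $\min\{N,1/\delta\}$ steps, and each phase has $M$ rounds. This proves (3). ∎

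### B. Proof of Theorem 2

In both lower bounds we add linear terms with zero sum to the $f_i$, so that $\nabla f_i(x_0)=\nabla f(x_0)$. Since $\rho=0$, every round then starts at a common point $x$, and agent $i$ iterates
$$
z\leftarrow z-\eta\big(\nabla f(x)+\nabla f_i(z)-\nabla f_i(x)\big).\tag{11}
$$
The linear terms cancel in (11), so we omit them below.

We select $k$ rounds as *checkpoints*. The other rounds form $k+1$ consecutive *gaps*, possibly empty. The instance makes the iterate approach a target during each gap and overshoot into a new coordinate at the next checkpoint.

Call $\eta n_r$ the *duration* of round $r$. Let $b_j$ be the duration of checkpoint $j$ and $s_j$ the total duration of gap $j$. We may assume $\alpha\ge\frac12$. Put $p=1/\alpha$ and $c=(2^p-1)^2-1$. Then $c>1$ precisely because $\alpha<\vartheta$.

The next lemma is a variant of the checkpoint selection in [14], [15].

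**Lemma 6.** *For every $C>0$ there are checkpoints and weights $X_1,\dots,X_{k+1}$ with*
$$
s_j+C\le X_j\le4CR^p,\qquad b_j\ge0.4C,\qquad\prod_{j=1}^k\frac{b_j}{cX_j}\ge\frac14 .
$$

Choose $\theta\in(0,\frac1{20}]$ with $1-10\theta\ge1/c$, and set
$$
m=\lceil5/\theta^2\rceil,\qquad s_*=e^{6/\theta^3},\qquad C=2(1+s_*)/\theta^2 .
$$
Rescale the losses and the step size so that $\delta=3m$, and apply Lemma 6. We work in $\mathbb R^{k+1}$, with coordinates $x^{(j)}$ and initial point $(1,0,\dots,0)$.

Slopes $G_j\in(0,4\theta^2E_j]$ will be chosen one at a time. They determine
$$
E_1=1,\quad E_{j+1}=(1-\theta)b_jG_j,\qquad a_1=0,\quad a_{j+1}=2\theta^2E_j .
$$
Let $o_j=8\theta E_j$ if $s_j\ge s_*$, and $o_j=2E_j$ otherwise. Define convex functions $H_j$ on $\mathbb R^2$ and $\chi_j$ on $\mathbb R$, both vanishing at $0$, by
$$
\nabla H_j(r)=\frac{r_+}{\max\{G_j,\|r_+\|\}},\qquad\chi_j'(t)=\max\Big\{\min\{t_+,G_j\},\frac{G_jt}{4E_j}\Big\}.
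$$
For $j\le k$ put
$$
r_j=\big(x^{(j)}-a_j-o_j,\ a_{j+1}-x^{(j+1)}\big),\qquad\psi_j=H_j(r_j)+\theta(x^{(j)}-a_j)-a_{j+1},
$$
and put $\psi_{k+1}=x^{(k+1)}-a_{k+1}$. With $\varphi_j=\chi_j(\psi_j)$, the losses are
$$
f_1=m\sum_{j\text{ odd}}\varphi_j,\qquad f_2=m\sum_{j\text{ even}}\varphi_j,\qquad f_3=\dots=f_m=0 .
$$

**Lemma 7.** *The slopes can be chosen so that $G_j\ge(1-9\theta)E_j/X_j$ for $j\le k$, $G_{k+1}=E_{k+1}/(2X_{k+1})$, and the final iterate has $x^{(k+1)}\ge a_{k+1}+E_{k+1}/2$.*

**Lemma 8.** *With these slopes, every $f_i$ is convex and $3m$-smooth, $f^\star=f(0)=0$, and $\|\nabla f\|^2\ge\theta^2f/(128CR^p)$.*

The difference of two convex $\delta$-smooth functions is $\delta$-smooth, so Assumption 3 holds. The PL constant is at least $\delta R^{-p}$ times a constant depending only on $\alpha$. It is therefore at least $\mu$ when $c_\alpha$ is small enough.

Lemmas 6 and 7 give
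$$
E_{k+1}\ge\prod_{j\le k}\frac{(1-10\theta)b_j}{X_j}\ge\frac14 .
$$
Every minimizer has $x^{(k+1)}\le a_{k+1}$. Hence the final distance to $\mathcal X^\star$ is at least $\frac18$, while the initial distance lies in $(0,1]$. ∎

### C. Proof of Theorem 3

Let $f_i=h_ix^2/2$ and $h=\operatorname{avg}h_i$. By (11), a round of $n$ steps multiplies $x$ by $1-\Psi$, where
$$
\Psi=\eta h\operatorname{avg}\sum_{k<n}(1-\eta h_i)^k .
$$
The instance $h_1=h_2=\mu$ forces $S:=\eta\sum_rn_r\ge\frac1{4\mu}\log\frac1\varepsilon$. It remains to show $R\ge\delta S/20$.

For a constant schedule, take the convex pair $(h_1,h_2)=(0,2\delta)$. Then $\Psi\ge\eta n\delta/2$, and reducing the error requires $\Psi<2$. Thus $R\ge\delta S/4$.

For a general schedule, take $(h_1,h_2)=(-h,3h)$ with $h$ uniform on $[\delta/4,\delta/2]$. Then
$$
\Psi(h)=\tfrac12\big((1+\eta h)^n-1\big)+\tfrac16\big(1-(1-3\eta h)^n\big).
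$$
If $\eta n\delta\le1$, then $|1-\Psi|\ge0.4$. Otherwise $\Psi'\ge\kappa:=(1+\eta\delta/4)^{n-1}/(2\delta)$ on the interval. Then $|1-\Psi(h)|\ge\kappa|h-h_0|$ for some $h_0$ in it, and $\mathbb E\log|1-\Psi|\ge\log(\kappa\delta/8)-1$. In both cases
$$
\mathbb E\log|1-\Psi|\ge\eta n\delta/5-4 .
$$
The error does not grow for any $h$, so these expectations have a nonpositive sum over the rounds. Hence $\delta S/5\le4R$. ∎

## V. Conclusions

For convex local losses, the saturation of local updates at $\delta/\mu$ rounds is caused by spacing the communications evenly. Moving them lowers the exponent to $\log_{1+\sqrt2}2$, and no predetermined placement lowers it further on convex PL problems. It remains open whether the logarithm of $L/(\delta+\mu)$ in Theorem 1 is needed, and what adaptive schedules can achieve.

## Appendix

### A. Proof of Lemma 1

The opening claims and (4) are standard. Smoothness gives $g(z_k)-g(z_{k+1})\ge\frac34\gamma_k^2$. The inequality
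$$
g(z)\ge g(z')+\langle\nabla g(z'),z-z'\rangle+\tfrac12\|\nabla g(z)-\nabla g(z')\|^2
$$
gives $g(z_k)-g(z_{k+1})\ge\frac12(\gamma_k^2+\gamma_{k+1}^2)$. Together with $\gamma_{k+1}\le\gamma_k$, these imply (5).

Summing (4) by parts and using (5),
$$
\|z_T-u\|^2+2T(g(z_T)-g(u))+T^2\gamma_T^2\le\|z_0-u\|^2 .
$$
By convexity, the first two terms sum to at least $-T^2\|\nabla g(u)\|^2$. This proves (6), a discrete form of an estimate of Brézis [18]. ∎

### B. Proof of Lemma 2

Let $e^i=\nabla g_i(\bar x)-\nabla f(\bar x)$, which has mean zero. The quantity $\operatorname{avg}g_i(x^i)-f(\bar x)$ differs from $\operatorname{avg}\langle e^i,x^i-\bar x\rangle$ by at most $\frac14\|x^i-\bar x\|_m^2$. This and smoothness give (7).

Exchanges preserve the mean, so $\|\bar x'-\bar x\|\le\ell$. Assumption 3 now gives the second part of (8).

In stacked form, an exchange maps $e$ to $We+(W-I)v$, where $v^i=\nabla f_i(x^{i,+})-\nabla f_i(\bar x')$. If $\sigma_x,\sigma_y$ denote the two terms of $\sigma$, then
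$$
\sigma_x^+\le\rho\sigma_x,\qquad\sigma_y^+\le\rho\sigma_y+\rho\sigma_x .
$$
The local steps increase each term by at most $\ell$. Iterating $M$ times gives the first part of (8).

Let $w_k$ be GD on $f$ started at $\bar x$. By nonexpansiveness, step $k<T$ increases $\|z_k^i-w_k\|_m$ by at most
$$
\|\nabla g_i(z_k^i)-\nabla f(z_k^i)\|_m\le\sigma+\delta_T\ell .
$$
The initial value is at most $\sigma$, and $\|z_T^i-\bar x'\|_m\le\|z_T^i-w_T\|_m$. This gives the first part of (9).

Finally, convexity and $\operatorname{avg}z_T^i=\bar x'$ give
$$
f(\bar x')-\operatorname{avg}g_i(z_T^i)\le\operatorname{avg}\langle\nabla g_i(\bar x')-\nabla f(\bar x'),\bar x'-z_T^i\rangle .
$$
Apply Cauchy–Schwarz and (8). ∎

### C. Proof of Lemma 3

Let $\gamma=\|\nabla g_i(x^i)\|_m$. By Lemma 1 and (7), $\operatorname{avg}g_i(z_k^i)\ge f(\bar x)-\sigma^2-k\gamma^2$. Average (4) over $i$, sum over $k<T$, and use $\operatorname{avg}g_i(u)=f(u)$:
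$$
\|\bar x'-u\|^2+2T(f(\bar x)-f(u))\le\|\bar x-u\|^2+T^2\gamma^2+(2T+1)\sigma^2 .
$$
By (8), $\Lambda\sigma'^2\le\frac\xi4(\sigma^2+T^2\gamma^2)$. By (7), $\gamma^2\le(1+\frac\xi2)\|\nabla f(\bar x)\|^2+(1+\frac2\xi)\sigma^2$. After substitution, the coefficient of $T^2\|\nabla f(\bar x)\|^2$ is at most $1+\xi$. That of $\sigma^2$ is at most $3N^2/\xi\le\Lambda$. ∎

### D. Proof of Lemma 4

Each phase of a ramp doubles $t+1$ or at least halves $n-t$. This bounds the number of phases.

Let the lengths be $T_0,\dots,T_{q-1}$, and let $t_r=\sum_{j<r}T_j$. Both kinds of sequence satisfy
$$
T_r\le t_r+1,\qquad T_r\le3T_{r+1},\qquad T_{q-1}=1 .
$$
Put $\hat\delta=\delta$ for a ramp and $\hat\delta=0$ for phases of length one. In both cases $\hat\delta n\le D/50$.

Number the steps $k=0,\dots,n-1$. Let $V_k$ and $\gamma_k$ be the values of $\operatorname{avg}g_i(z^i)$ and $\|\nabla g_i(z^i)\|_m$ just before step $k$. Let $\tilde V_k,\tilde\gamma_k$ be their values just after it, before any exchange. Define
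$$
Q=\sum_k\big[2(k+1)(V_k-\tilde V_k)-\gamma_k^2\big],\qquad P^2=\sum_k(2k+1)\gamma_k^2 .
$$
By (5), $Q\ge\sum_k(2k+1)\tilde\gamma_k^2$ and $Q\ge P^2/2$.

A step $k$ in phase $r$ satisfies $k\le2t_r$ and $t_{r+1}\le2k+1$. Let $\ell_r$ be the value of $\ell$ for phase $r$. Cauchy–Schwarz gives
$$
\ell_r\le P,\qquad\sum_rt_{r+1}T_r\ell_r^2\le n^2P^2 .
$$
Let $\hat\sigma$ be the largest value of $\sigma$ at the start or end of a phase. By (8),
$$
\hat\sigma\le\sigma+2\omega P,\qquad\sigma'\le\omega(\sigma+2P).
$$
Set $\mathcal E=4\hat\delta nP+9n^2\hat\sigma$.

*Step 1: function values.* Put $V_n=f(\bar x')$. By (7) and (9), the jump $I_r=V_{t_{r+1}}-\tilde V_{t_{r+1}-1}$ satisfies
$$
I_r\le\hat\sigma^2+T_r(\hat\sigma+\delta\ell_r)(\hat\delta\ell_r+2\hat\sigma)\le T_r\big(\hat\delta^2\ell_r^2+2\hat\sigma P+3\hat\sigma^2\big).
$$
Exchanges do not increase $\|z^i-u\|_m$. Averaging (4) and summing by parts therefore gives
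$$
\|\bar x'-u\|^2+2n(f(\bar x')-f(u))+Q\le\|\bar x-u\|^2+\sigma^2+2\sum_rt_{r+1}I_r .
$$
The last two terms are at most
$$
2\hat\delta^2n^2P^2+7n^2\hat\sigma^2+4n^2\hat\sigma P\le\mathcal E^2+\mathcal E\sqrt Q .
$$

*Step 2: the final gradient.* Let $\Gamma_r=\tilde\gamma_{t_{r+1}-1}$ for $r<q$, and $\Gamma_q=\|\nabla f(\bar x')\|$. We claim
$$
\Gamma_{r+1}\le\Gamma_r+4\hat\delta\ell_r+9\hat\sigma .
$$
If $T_r=1$, then (9) and smoothness bound $\|\nabla f\|$ at the new mean by $\Gamma_r+\hat\sigma$. The claim follows from (7) and the monotonicity of gradient norms.

If $T_r\ge2$, then $r<q-1$. Apply (6) to each agent in phase $r+1$, taking for $u$ its last local iterate of phase $r$. By (8), the exchanges shift $\nabla g_i$ by constant vectors of size at most $2\hat\sigma+\delta\ell_r$ in $\|\cdot\|_m$. By (9), they move the iterates by at most $\hat\sigma+T_r(\delta\ell_r+2\hat\sigma)$. The claim follows from $T_r\le3T_{r+1}$.

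Iterating the claim from the phase containing step $k$ gives
$$
\Gamma_q\le\tilde\gamma_k+4\hat\delta\sum_{l\ge k/2}\gamma_l+9n\hat\sigma .
$$
Multiply by $2k+1$ and sum over $k$. We have $\sum_{k\le2l,\,k<n}(2k+1)\le n(2l+1)$. Cauchy–Schwarz then yields $n\Gamma_q\le\sqrt Q+\mathcal E$.

*Step 3: absorbing the errors.* By Steps 1 and 2, (10) holds if
$$
3\mathcal E\sqrt Q+2\mathcal E^2+7\Lambda\sigma'^2\le DQ+\Lambda\sigma^2 .
$$
Since $3\mathcal E\sqrt Q\le DQ/2+4.5\,\mathcal E^2/D$, it suffices to prove
$$
7\mathcal E^2/D+7\Lambda\sigma'^2\le DP^2/4+\Lambda\sigma^2 .
$$
We have $\mathcal E\le(4\hat\delta n+18N^2\omega)P+9N^2\sigma\le DP/10+9N^2\sigma$. As $D\ge10^{-3}/N$,
$$
7\mathcal E^2/D\le0.14DP^2+0.6\Lambda\sigma^2 .
$$
Also $7\Lambda\sigma'^2\le\Lambda\omega^2(14\sigma^2+56P^2)\le\sigma^2+0.07DP^2$. Adding the two bounds finishes the proof. ∎

### E. Proof of Lemma 5

Use the index $1$ after the first block and the index $3$ after the second. Put $a=1-D_1-\xi$ and
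$$
A=(1+\xi)s^2\|\nabla f(\bar x_1)\|^2+\Lambda\sigma_1^2/\tau^2,\qquad B=(1-D_2)s^2\|\nabla f(\bar x_3)\|^2+7\Lambda\sigma_3^2,
$$
$$
F=B-\tau^2A,\qquad\Delta=s\big(f(\bar x_1)-f(\bar x_3)\big),\qquad\lambda=\|\bar x_3-\bar x_1\| .
$$
Adding Lemma 3 to (10) for the second block gives, for all $u$,
$$
\|\bar x_3-u\|^2+2\tau s(f(\bar x_1)-f(u))+2s(f(\bar x_3)-f(u))+F\le\|\bar x_1-u\|^2.\tag{12}
$$
The choices $u=\bar x_1$ and $u=\bar x_3$ yield
$$
\lambda^2+F\le2\Delta,\qquad F+2\tau\Delta\le\lambda^2 .
$$
Their sum gives $\Delta\ge F/(1-\tau)$.

Convexity gives $\Delta\le\lambda\sqrt A$, so $2(1+\tau)\Delta\le\lambda^2+(1+\tau)^2A$. With $\lambda^2\le2\Delta-F$, this becomes $F+2\tau\Delta\le(1+\tau)^2A$. Hence $F\le(1-\tau^2)A$, that is, $B\le A$.

Now add (10) for the first block to (12). Its gradient and $\sigma_1$ terms sum to at least $aA$, because $\tau^{-2}\le7$. With $n=(2+\tau)s$,
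$$
\|\bar x_3-u\|^2+2n(f(\bar x_3)-f(u))+\big[2(1+\tau)\Delta+F+aA\big]\le\|\bar x-u\|^2+\Lambda\sigma^2 .
$$
Let $\kappa=(3+\tau)/(1-\tau)$. This is increasing in $\tau$, and $\kappa\tau^2=1$ at $\tau=\sqrt2-1$. Our hypothesis thus gives $\kappa\tau^2\le a$. The bracket is at least
$$
\kappa F+aA=\kappa B+(a-\kappa\tau^2)A\ge\big(\kappa(1-\tau^2)+a\big)B=\big((2+\tau)^2-D_1-\xi\big)B .
$$
Since $(2+\tau)^2\ge5.76$, this proves (10) with the stated tolerance. ∎

### F. Proof of Lemma 6

Start with every round as a checkpoint. Give the first $R$ empty gaps the weight $C$, and the last one the weight $CR^p$. A *run* is a set of at least two consecutive gaps. Its *mass* is the sum of its weights and of the checkpoint durations between them. Its *capacity* is $(\sum X_j^{1/p})^p$, summed over the run.

While some run has mass at most its capacity, merge it into one gap whose weight is that mass. Merging does not increase $\sum_jX_j^{1/p}$. At termination,
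$$
X_j\ge s_j+C,\qquad X_{k+1}\ge CR^p,\qquad\Big(\sum_jX_j^{1/p}\Big)^p\le C(2R)^p\le4CR^p .
$$
The function $(X^{1/p}+Y^{1/p})^p-X-Y$ increases in each variable. Runs of two gaps therefore give $b_j\ge(2^p-2)C\ge0.4C$.

It remains to prove the following claim: if every run has mass at least its capacity, then
$$
c^k\prod_{j=1}^{k+1}X_j\le\Big(\sum_jX_j^{1/p}\Big)^p\prod_{j=1}^kb_j.\tag{13}
$$
We use induction on $k$. The case $k=0$ is trivial.

For $k=1$, let $Z$ be the capacity and $t=(X_2/X_1)^{1/p}$. Then
$$
\Big(\frac Z{X_1}-1\Big)\Big(\frac Z{X_2}-1\Big)=p^2\int_0^1(1+ut)^{p-1}du\int_0^1(1+u/t)^{p-1}du\ge(2^p-1)^2,
$$
by Cauchy–Schwarz and $(1+ut)(1+u/t)\ge(1+u)^2$. Hence $Zb_1\ge Z(Z-X_1-X_2)\ge cX_1X_2$.

For $k\ge2$, decrease $b_1$ until some run is tight, meaning that its mass equals its capacity. If only the full run is tight, transfer mass from the smaller of $b_1,b_2$ to the larger until a proper run is tight. This happens before the smaller one reaches zero. Both operations preserve the hypothesis and do not increase $\prod_j b_j$.

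Now apply the induction hypothesis twice: to the proper tight run, and to the sequence in which that run is merged into one gap. Multiplying the two inequalities gives (13). ∎

### G. Proof of Lemma 7

The definitions give two properties.

- **(a)** $\varphi_j$ and $\nabla\varphi_j$ vanish if $x^{(j)}\le a_j$ and (for $j\le k$) $x^{(j+1)}=0$.
- **(b)** $\partial_{j+1}\varphi_j=0$ if $x^{(j+1)}\ge a_{j+1}$.

Each of $f_1,f_2$ is a sum over disjoint groups of coordinates. Each $m\varphi_j$ is convex and $3m$-smooth for every admissible slope, by the first paragraph of Appendix H. So within a round, an agent's speed in each of its groups is nonincreasing.

We show by induction that, whatever $G_j,G_{j+1},\dots$ are, gap $j$ starts with
$$
E_j\le x^{(j)}-a_j\le1.5E_j,\qquad|x^{(j+1)}|\le\theta^2E_j,\qquad x^{(l)}=0\ \ (l>j+1).\tag{14}
$$
This holds for $j=1$. Fix $j\le k$, drop the index $j$ from the parameters, and write $r_j=(v,w)$. For now omit the components after $\varphi_j$. We will see that $w\ge0$ for the agent holding $\varphi_{j+1}$ throughout the gap, so by (a) they have no effect.

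Let the gap have durations $h_1,\dots,h_q$, and let $\varrho_i$ be the value of $\|r_+\|$ after $i$ of its rounds. By (14), initially $w\in[\theta^2E,3\theta^2E]$ and $\varrho_0\le2E$. The function
$$
\Phi(G)=\min\{\varrho_0-Gh_1,\dots,\varrho_{q-1}-Gh_q,\ \varrho_q\}-G
$$
is continuous. This includes the dependence of the starting point on $G$.

*Step 1: the rounds of the gap, when $\Phi(G)\ge0$.* We prove the following description by induction over rounds and local steps. Consider a round of duration $h$ that starts at $r$ with $w>0$. Put $\varrho=\|r_+\|\ge G(1+h)$, $\nu=r_+/\varrho$ and $e=(1,0)$.

Where $G\le\psi_j\le4E$, the gradient of $\varphi_j$ in the $(v,w)$ plane is $G(\nabla H+\theta e)$. By (a) and (b), every agent other than the holder of $\varphi_j$ is at $r-tG(\nu+\theta e)$ after duration $t$. In particular its $w$ stays positive. The holder iterates
$$
z\leftarrow z-\eta mG\nabla H(z)+\eta(m-1)G\nu-\eta\theta Ge .
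$$
Without the last term, the solution would be $r-tG\nu$. The map $z\mapsto z-\eta mG\nabla H(z)$ is nonexpansive. It also preserves the componentwise order, since $\eta m\le1$, $H$ is $1/G$-smooth, and $\partial_v\partial_wH\le0$. The holder therefore stays below $r-tG\nu$ and within distance $\theta Gt$ of it.

Averaging over the agents gives
$$
r^+=r-Gh\nu-\theta Gh\,\beta,\qquad\beta_1\ge1-\tfrac1m,\quad0\le\beta_2\le\tfrac1m,\quad\|\beta\|\le1,
$$
and thus
$$
Gh\le\varrho-\varrho^+\le(1+\theta)Gh.\tag{15}
$$

We check that the local iterates stay in the region used. If $t$ is the time elapsed in the gap, then $Gt\le\varrho_0\le2E$ and $v\ge\min\{v_0,0\}-\theta Gt$. Hence $x^{(j)}-a_j\ge6\theta E$, which gives $\psi_j\ge4\theta^2E\ge G$. Neither $v$ nor $w$ exceeds its initial value, so $\psi_j\le4E$.

It remains to check $w^+>0$. If $v^+\le0$, then $w^+=\varrho^+\ge G$. If $v^+>0$, then $v>0$, and inductively $\zeta:=v/w\le1.5/\theta^2$. Therefore
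$$
v^+-\zeta w^+=-\theta Gh(\beta_1-\zeta\beta_2)\le-\theta Gh/2 .
$$
This shows $w^+>0$. With (15), it also gives
$$
\zeta^+\le\zeta-\frac{\theta Gh}{2\varrho^+}\le\zeta-\frac\theta4\log\frac{\varrho}{\varrho^+}.\tag{16}
$$

*Step 2: choice of the slope.* As $G\to0$, the point $r$ moves by $\mathcal O(G)$ during the gap, so $\Phi(G)>0$. If $\Phi(G)\ge0$, then (15) gives $G(1+s)\le\varrho_0$. This fails at $G=4\theta^2E$: for $s<s_*$ we have $\varrho_0\le3\theta^2E$, and otherwise $s\ge\theta^{-2}$.

Choose an admissible $G$ with $\Phi(G)=0$. By (15),
$$
\varrho_q=G,\qquad G(1+s)\le\varrho_0\le(1+\theta)G(1+s).
$$
If $s<s_*$, then $v<0$ from the start and $\varrho_0\ge\theta^2E$. If $s\ge s_*$, then $\varrho_0\ge(1-8\theta)E$. In that case (16) forces $v\le0$ by the end of the gap, because $\frac\theta4\log(1+s)\ge1.5/\theta^2$.

In both cases $G\ge(1-9\theta)E/(s+C)\ge(1-9\theta)E/X_j$. The gap ends with $v\le0$ and $w=G$, where the gradient in the plane is $G(\theta,1)$.

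*Step 3: the checkpoint.* This round starts at $x^{(j+1)}=a_{j+1}-G$. The $m-2$ agents with zero loss increase $x^{(j+1)}$ by $Gb_j$. The holder of $\varphi_j$ moves $(x^{(j)},x^{(j+1)})$ by at most $2Gb_j$. The holder of $\varphi_{j+1}$ moves $(x^{(j+1)},x^{(j+2)})$ by at most $Gb_j$. By (a), there is no other motion in coordinates beyond $j+1$. After averaging,
$$
\Big(1-\frac5m-\frac1{b_j}\Big)Gb_j\le x^{(j+1)}-a_{j+1}\le\Big(1+\frac1m\Big)Gb_j,\qquad|x^{(j+2)}|\le\frac{Gb_j}m .
$$
Since $5/m\le\theta^2$ and $b_j\ge\theta^{-2}$, this implies (14) for $j+1$.

*Step 4: the last gap.* The slope $G_{k+1}=E_{k+1}/(2X_{k+1})$ is admissible. By (b), all agents decrease $x^{(k+1)}$ at speed $G_{k+1}$ while $\psi_{k+1}\in[E_{k+1}/2,\,1.5E_{k+1}]$. They stay in this range because $s_{k+1}\le X_{k+1}$. ∎

### H. Proof of Lemma 8

Each $\varphi_j$ is a nondecreasing convex function of a convex function, and is therefore convex. Almost everywhere, $\chi_j''\le1$ and $\|\nabla^2H_j\|\le1/\max\{G_j,\|(r_j)_+\|\}$. Also $\|\nabla\psi_j\|\le1+\theta$. If $\psi_j\le4E_j$, then $\chi_j'(\psi_j)\le G_j$. If $\psi_j>4E_j$ and $j\le k$, then $\psi_j\le2\|(r_j)_+\|$, so $\chi_j'(\psi_j)\le\theta^2\psi_j\le\|(r_j)_+\|$. Hence $\|\nabla^2\varphi_j\|\le(1+\theta)^2+1\le3$. Components of equal parity use disjoint coordinates, so each $f_i$ is $3m$-smooth.

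Clearly $f=\sum_j\varphi_j\ge0$, and $f(0)=0$ by (a). Put $t_j=\chi_j'(\psi_j)$. We have $\varphi_j\le t_j\psi_j$, $t_j\ge G_j\psi_j/(4E_j)$, and $G_j/E_j\ge1/(2X_j)$. Therefore
$$
t_j^2\ge\frac{\varphi_j}{8X_j}\ge\frac{\varphi_j}{32CR^p}.
$$

If $x^{(j)}\ge a_j$, then (b) gives $\partial_jf\ge\theta t_j$. Suppose instead that $x^{(j)}<a_j$ and $t_j>0$. Then $j\le k$, and $r_j=(v,w)$ has $v<0$ and $w>a_{j+1}\ge G_j/2$. In particular $x^{(j+1)}<0$, and so $-\partial_{j+1}f\ge t_j/2-\theta t_{j+1}$. In all cases
$$
t_j\le|\partial_jf|/\theta+2|\partial_{j+1}f|+2\theta t_{j+1},
$$
where terms with index $k+2$ are zero. Taking Euclidean norms gives $\|t\|\le(2/\theta)\|\nabla f\|$. Hence $\|\nabla f\|^2\ge\theta^2f/(128CR^p)$. ∎
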